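# Necessary and Sufficient Conditions on Prescribed Search Directions for the Global Convergence of Derivative-Free Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the derivative-free framework of Lucidi and Sciandrone for functions with a compact level set, and add to it a sufficient decrease term whose weights may be zero. We determine exactly which prescribed sequences of search directions guarantee global convergence in this framework. The answer depends on two numbers $0\le\kappa_-\le\kappa_+\le1$, defined by the directions and the weights alone. For continuously differentiable functions, stationarity of all limit points is guaranteed if and only if $\kappa_->0$, and stationarity of one limit point if and only if $\kappa_+>0$. For locally Lipschitz functions and Clarke stationarity, the corresponding conditions are $\kappa_-=1$ and $\kappa_+=1$. With constant positive weights, one deterministic direction per iteration can satisfy all four. For a line search algorithm with one direction per iteration and functions with Lipschitz gradient, we bound the worst-case gradient norm for every direction sequence. The bound is sharp up to dimension-free constants when the Lipschitz constant exceeds a fixed multiple of a decrease parameter. The necessity statements and the lower bound use the optional extra step that the framework allows.

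**Key words.** unconstrained minimization, derivative-free methods, search directions, cosine measure, nonsmooth optimization

**AMS subject classifications.** 90C56, 65K05, 49J52

## 1. Introduction

We are concerned with the problem
$$\min_{x\in R^n} f(x),$$
where $n\ge2$, the function $f$ is locally Lipschitz, and only its values are available.

Direct search methods sample $f$ along a set of directions at each iteration; see the surveys [8], [13]. Lucidi and Sciandrone [14, Proposition 4.1] gave a general convergence theorem for such methods when $f$ is continuously differentiable and has a compact level set. If the function values do not increase, and vanishing trial steps fail near the iterates along directions that satisfy their Condition C1, then $\nabla f(x_k)\to0$. For directions chosen without reference to $f$, they verify C1 by requiring, asymptotically, a uniformly positive spanning set at every iteration.

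Later work has relied mainly on three kinds of assumptions.

- *Uniform positive spanning.* This gives convergence for smooth functions and, for Lipschitz gradients, bounds of order $n^2\epsilon^{-2}$ on the number of evaluations [3], [19]; see also [4]. No choice of positive spanning set improves the factor $n^2$ in the usual upper bound [7].
- *Density along a subsequence.* For locally Lipschitz functions, the limit of a suitable subsequence is Clarke stationary if the directions used along that subsequence are dense in the sphere [2], [9]. The subsequence is not known in advance.
- *Randomization or additional sampling.* Random directions are analyzed in [10], with a converse result in [12]. Stronger optimality properties are obtained in [1], [11] by also sampling at distances that do not tend to zero.

We know of no earlier condition on a general deterministic sequence of directions that is both necessary and sufficient. We give such conditions here, for smooth and for nonsmooth functions. They allow a single direction per iteration and involve no subsequence of the iterates. The conditions for one stationary limit point also allow unbounded waiting times between useful directions.

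Section 2 explains the approach and the meaning of necessity. Section 3 defines $\kappa_-$ and $\kappa_+$ and computes them for several classes of directions. Section 4 proves the main convergence theorem and shows that it is best possible for every sequence of directions. Section 5 treats a line search algorithm and its worst-case rate. Two proofs are deferred to the appendix.

**Notation.** The norm is Euclidean, $t_+=\max\{t,0\}$, and $e^1,\dots,e^n$ are the coordinate vectors. We write
$$f^\circ(x;p)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tp)-f(y)}{t}$$
for the Clarke derivative and $\partial f(x)$ for the Clarke subdifferential. A point is *stationary* if $0\in\partial f(x)$. We use the following facts from [6, Chapter 2]. The function $f^\circ$ is upper semicontinuous in $(x,p)$, and $f^\circ(x;p)=\max_{g\in\partial f(x)}g^Tp$. The set $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$ outside any given null set. If $f\in C^1$, then $\partial f(x)=\{\nabla f(x)\}$.

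## 2. Preliminary remarks

Condition C1 of [14] says that $\nabla f(x_k)\to0$ exactly when the negative parts of the sampled directional derivatives tend to zero. The sampling hypothesis of [14] already forces these negative parts to vanish. Under that hypothesis, C1 is therefore equivalent to the conclusion. The useful question is which properties of the directions guarantee it for every $f$.

Suppose that a method stays away from stationary points. At each late iterate there is then a cone of descent directions that the search directions miss. If the method may jump freely, this cone can change arbitrarily between iterations. If a move must be paid for by a decrease of $f$, the axis of the cone can turn only slowly. Convergence should thus depend on whether a slowly varying vector can avoid the search directions forever. We show that this is the only obstruction.

Our sufficient conditions apply to the directions that a run actually uses, however they were chosen. Necessity has the following meaning: if a sequence of directions is fixed in advance and violates the condition, then some function and some sequence of iterates allowed by the framework violate the conclusion. This does not exclude other guarantees for directions built from function values, as in class (b) of [14], or drawn at random after the iterate is known.

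## 3. Search directions

**Assumption A1.** The function $f:R^n\to R$ is locally Lipschitz.

For $c\in(0,1)$, call $v\ne0$ a *$c$-axis at $x$* if
$$f^\circ(x;p)<0\quad\text{for all unit vectors }p\text{ with }p^Tv\ge c\|v\|.$$
A $c$-axis is also a $c'$-axis for $c<c'<1$. The *aperture* $\omega(x)$ is the infimum of the $c$ for which a $c$-axis exists at $x$, with $\omega(x)=1$ if there is none.

**Lemma 3.1.** *Under Assumption A1:*

(i) *$\omega(x)=1$ if and only if $x$ is stationary. If $f\in C^1$, then $\omega(x)=0$ at every other point.*

(ii) *A $c$-axis at $x$ is a $c$-axis at all points near $x$.*

(iii) *A positive combination of $c$-axes at $x$ is a $c$-axis at $x$.*

*Proof.* At a stationary point $f^\circ(x;\cdot)\ge0$, so there is no axis. At any other point $f^\circ(x;v)<0$ for some $v$, which is a $c$-axis for $c$ close to 1. If $f\in C^1$ and $\nabla f(x)\neq0$, then $-\nabla f(x)$ is a $c$-axis for every $c$. This proves (i). Part (ii) follows from the upper semicontinuity of $f^\circ$ and the compactness of a spherical cap.

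For (iii), $v$ is a $c$-axis exactly when every $g\in\partial f(x)$ is nonzero and the angle between $-g$ and $v$ is less than $\pi/2-\arccos c$. Equivalently,
$$g^Tv+\sqrt{1-c^2}\,\|g\|\|v\|<0\quad\text{for all }g\in\partial f(x).$$
The left side is sublinear in $v$. □

For $k=0,1,\dots$, let $P_k$ be a nonempty finite set of unit directions, and let $\gamma_k$ be a weight with $0\le\gamma_k\le\bar\gamma<\infty$. Put
$$\sigma_k(v)=\max_{p\in P_k}p^Tv.$$
Each $\sigma_k$ is 1-Lipschitz. A sequence $\{v_k\}$ of vectors or scalars is *slow* if it is bounded and has finite *energy*
$$\sum_k\gamma_k\|v_{k+1}-v_k\|^2 .$$
For $c\in[0,1]$, a slow sequence in $R^n$ is *$c$-evading* if $\sigma_k(v_k)\le c\|v_k\|$ for all large $k$. Define
$$\kappa_-=\inf\{c\in[0,1]:\ \text{some $c$-evading sequence does not tend to }0\},$$
$$\kappa_+=\inf\{c\in[0,1]:\ \text{some $c$-evading sequence consists of unit vectors}\}.$$
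Every slow sequence is 1-evading, so $0\le\kappa_-\le\kappa_+\le1$. All constant positive weights give the same values.

To compute these numbers we use the cosine measure [13] of the directions in a finite index set $I$, truncated at zero:
$$\operatorname{cm}(I)=\Big(\min_{\|v\|=1}\max_{k\in I}\sigma_k(v)\Big)_+.$$
For $k\le l$, let $d(k,l)=d(l,k)=\sum_{m=k}^{l-1}1/\gamma_m$, where $1/0=\infty$. The set $I_k(R)=\{l:d(k,l)\le R\}$ is an interval of indices within distance $\bar\gamma R$ of $k$.

**Proposition 3.2.** *We have*
$$\kappa_-=\sup_{R\ge0}\ \liminf_{k\to\infty}\operatorname{cm}(I_k(R)). \tag{3.1}$$
*Moreover, there are a unit vector $u$ and a slow sequence $t_k\in[0,1]$, equal to 1 infinitely often, such that $\sigma_k(t_ku)\le\kappa_-t_k+o(1)$.*

**Proposition 3.3.** (i) *Let $I_1,I_2,\dots$ be disjoint finite intervals of indices, and let $d_j=d(\min I_j,\max I_j)$. If $\sum_j(1+d_j)^{-1}=\infty$, then $\kappa_+\ge\liminf_j\operatorname{cm}(I_j)$.*

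(ii) *There is a slow sequence of unit vectors with $\limsup_k\sigma_k(v_k)\le\kappa_+$.*

Both propositions are proved in the appendix.

**Classes of direction sequences.**

(a) *Zero weights.* Every bounded sequence is slow. Hence $\kappa_-=\liminf\operatorname{cm}(\{k\})$ and $\kappa_+=\limsup\operatorname{cm}(\{k\})$. For a fixed number of unit directions per iteration, $\kappa_->0$ describes exactly class (a) of [14]. In that case $\kappa_+<1$, since a bounded number of points cannot approximate the sphere arbitrarily well.

In the remaining classes the weights are constant and positive.

(b) *Bounded windows.* By (3.1), $\kappa_->0$ if and only if all late windows of some fixed length have cosine measure bounded away from zero. This resembles the uniform linear independence of [16]. For smooth $f$, its sufficiency can also be obtained from [14] by grouping iterations.

(c) *Growing windows.* Suppose that disjoint windows of lengths $N_j$ have cosine measure at least $c$, and $\sum1/N_j=\infty$. Then $\kappa_+\ge c$. This series appears in the quasi-cyclic rule of Tseng and Bertsekas [18] for convex problems.

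(d) *Quasi-random directions.* Let $z_k$ be the Halton or Sobol sequence in $[0,1]^n$, with the center of the cube omitted. Let $P_k$ consist of the unit vector from the center toward $z_k$. Each nonempty open subset of the cube is visited with bounded gaps. For Halton points this follows from the Chinese remainder theorem, and for Sobol points from the net property of consecutive dyadic blocks [15, Chapters 3–4]. Covering the sphere by finitely many small caps and using (3.1), we get $\kappa_-=1$.

(e) *A rotating direction.* Let $n=2$, $0<\nu<1$, and $P_k=\{p_k\}$ with $p_k=(\cos k^\nu,\sin k^\nu)$. The directions are dense, but (3.1) gives $\kappa_-=0$. The $j$th revolution takes of the order of $j^{1/\nu-1}$ iterations, so $\kappa_+=1$ if $\nu\ge1/2$. If $\nu<1/2$, then $\{-p_k\}$ is slow, and $\kappa_+=0$.

## 4. Global convergence conditions

**Assumption A2.** The set $\{x:f(x)\le f(x_0)\}$ is compact.

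Given the directions and the weights, we call $\{x_k\}$ *admissible* for $f$ if it has the following two properties.

(a) For all $k$,
$$f(x_{k+1})\le f(x_k)-\gamma_k\|x_{k+1}-x_k\|^2. \tag{4.1}$$

(b) There are numbers $\eta_k\to0$ such that, for each $p\in P_k$, some point $y$ and scalar $\xi$ satisfy
$$\|y-x_k\|\le\eta_k,\qquad 0<\xi\le\eta_k,\qquad f(y+\xi p)\ge f(y)-\eta_k\xi. \tag{4.2}$$

With zero weights and a fixed number of directions, these are hypotheses (a) and (c) of [14, Proposition 4.1].

**Theorem 4.1.** *Let Assumptions A1 and A2 hold, and let $\{x_k\}$ be admissible. Then*

(i) *$\omega(\bar x)\ge\kappa_-$ at every limit point $\bar x$;*

(ii) *$\omega(\bar x)\ge\kappa_+$ at some limit point $\bar x$.*

*Proof.* By A2 and (4.1), $\{x_k\}$ is slow. Its set $\Omega$ of limit points is nonempty and compact.

We begin with a standard observation (compare [2], [9]). Suppose that $p_k\in P_k$ and $(x_k,p_k)\to(x,p)$ along a subsequence. By the Lipschitz property, replacing $p_k$ by $p$ in (4.2) changes the difference quotient by $o(1)$. Hence
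$$f^\circ(x;p)\ge0. \tag{4.3}$$

(i) Suppose that $\bar x\in\Omega$ and $\omega(\bar x)<\kappa_-$. By Lemma 3.1(ii), for some $c<\kappa_-$ a unit vector $v$ is a $c$-axis throughout a closed ball $B$ with center $\bar x$ and radius $\rho>0$. The sequence
$$v_k=(\rho-\|x_k-\bar x\|)_+\,v$$
is slow and does not tend to zero. It is therefore not $c$-evading. Thus, for infinitely many $k$, we have $x_k\in B$ and $p_k^Tv>c$ for some $p_k\in P_k$. A limit point $(x,p)$ of these pairs satisfies $x\in B$ and $p^Tv\ge c$. Then $f^\circ(x;p)<0$, contrary to (4.3).

(ii) Suppose that $\omega<\kappa_+$ on $\Omega$. By compactness, there are a number $c<\kappa_+$ and finitely many open balls covering $\Omega$, with centers $z^l$ and radii $\rho^l$, such that a fixed vector $v^l$ is a $c$-axis throughout the $l$th ball. We glue these vectors as in the construction of pseudo-gradient fields [5]:
$$V(x)=\sum_l(\rho^l-\|x-z^l\|)_+\,v^l.$$
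The map $V$ is Lipschitz. By Lemma 3.1(iii), $V(x)$ is a $c$-axis at each $x\in\Omega$. In particular $V\ne0$ on $\Omega$, so $\|V(x_k)\|$ is bounded away from zero for large $k$.

It follows that $v_k=V(x_k)/\|V(x_k)\|$, with arbitrary unit vectors as its first terms, is a slow unit sequence. It is not $c$-evading, so $p_k^Tv_k>c$ for infinitely many $k$ and suitable $p_k\in P_k$. Passing to a limit gives $x\in\Omega$ and $p$ with $p^TV(x)\ge c\|V(x)\|$. This again contradicts (4.3). □

Both bounds are attained, whatever the directions and the weights. When the relevant constant is 1 there is nothing to show.

**Theorem 4.2.** *Fix the directions, the weights, and numbers $\xi_k>0$ with $k^2\xi_k\to0$. Let $\kappa$ stand for $\kappa_-$ or $\kappa_+$, and suppose that $\kappa<1$. There are a function $f$ and a sequence $\{x_k\}$ satisfying A1, A2, (4.1), and*
$$f(x_k+\xi_kp)\ge f(x_k)\quad\text{for all }k\text{ and all }p\in P_k, \tag{4.4}$$
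*such that*

(i) *in the case of $\kappa_-$, $\omega(\bar x)\le\kappa_-$ at some limit point;*

(ii) *in the case of $\kappa_+$, $\omega(\bar x)\le\kappa_+$ at every limit point.*

*If $\kappa=0$, then $f$ can be taken continuously differentiable.*

*Proof.* We first construct the iterates and a smooth function for which (4.1) holds. We then modify the function near each iterate to obtain (4.4).

*Step 1: the iterates.* We construct a $C^2$ function $F$ with compact level sets, a bounded sequence $\{x_k\}$, a constant $b>0$, and numbers $0\le\tau_k\to0$ such that, with $g_k=-\nabla F(x_k)$,
$$F(x_k)-F(x_{k+1})\ge\max\{\gamma_k\|x_{k+1}-x_k\|^2,\ b(k+1)^{-2}\}, \tag{4.5}$$
$$\sigma_k(g_k)\le\kappa\|g_k\|+\tau_k. \tag{4.6}$$
In addition, $\nabla F$ will be nonzero at some limit point in case (i), and at every limit point in case (ii).

Let $w_k$ be the scalar $t_k$ of Proposition 3.2 in case (i), and the vector $v_k$ of Proposition 3.3(ii) in case (ii). Put
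$$e_k=\gamma_k\|w_{k+1}-w_k\|^2+(k+1)^{-2},\qquad S=\sum_ke_k,\qquad \ell_k=\frac1S\sum_{m\ge k}e_m.$$
Then $\ell_0=1$ and $\ell_k\downarrow0$.

In case (i), take $u$ from Proposition 3.2 and a unit vector $u'\perp u$. Set
$$Q(x)=(u^Tx)^2-(u^Tx)(u'^Tx),\qquad h_k=\tfrac12\Big(\sqrt{t_k^2+4\ell_k}-t_k\Big),\qquad x_k=t_ku'-h_ku.$$
Then $Q(x_k)=\ell_k$, $0<h_k\le\sqrt{\ell_k}$, and
$$|h_{k+1}-h_k|\le\tfrac12|t_{k+1}-t_k|+\sqrt{\ell_k-\ell_{k+1}}.$$
Also $-\nabla Q(x_k)=(t_k+2h_k)u-h_ku'=t_ku+o(1)$. The point $u'$ is a limit point, and $\nabla Q(u')=-u\ne0$.

In case (ii), set
$$Q(x)=\tfrac12\|x\|^2,\qquad x_k=-(1+\ell_k)v_k.$$
Then $-\nabla Q(x_k)=(1+\ell_k)v_k$, and all limit points lie on the unit sphere.

In both cases $\|x_k\|\le2$ and
$$Q(x_k)-Q(x_{k+1})\ge\ell_k-\ell_{k+1},\qquad \|x_{k+1}-x_k\|^2\le2(\ell_k-\ell_{k+1})+4\|w_{k+1}-w_k\|^2.$$
With $A=2\bar\gamma+4S$, this gives $\gamma_k\|x_{k+1}-x_k\|^2\le A(\ell_k-\ell_{k+1})$. Hence $F(x)=AQ(x)+(\|x\|^2-9)_+^3$ has the required properties.

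*Step 2: disjoint neighborhoods.* The function $F$ is Lipschitz on bounded sets. By (4.5), there is therefore $b'>0$ such that, with $\rho_k=b'(k+1)^{-2}$,
$$\|x_l-x_k\|\ge3\rho_k\quad\text{for all }l\ne k.$$
The closed balls $B_k$ with centers $x_k$ and radii $\rho_k$ are disjoint and contain no limit point.

Replacing $F$ by $\Lambda^2F(\cdot/\Lambda)$ and $x_k$ by $\Lambda x_k$ preserves the properties required in Step 1 and multiplies $b'$ by $\Lambda$. We may thus assume $\rho_k\ge2\xi_k$ for all $k$. Let $M$ bound $\|\nabla^2F\|$ on the union of the balls.

*Step 3: the modification.* Put
$$\lambda=\frac{\kappa}{\sqrt{1-\kappa^2}},\qquad \chi(t)=t-\lambda\sqrt{1-t^2}.$$
The function $\chi$ is convex on $[-1,1]$, with $\chi(-1)=-1$, $\chi(\kappa)=0$, and $\chi(1)=1$. Hence
$$\chi(t)\le\frac{(t-\kappa)_+}{1-\kappa},\qquad \chi(t)>0\ \text{ for }t>\kappa. \tag{4.7}$$
Write $g_k=m_ku_k$ with $m_k\ge0$ and $\|u_k\|=1$, and let $\Pi_k$ be the orthogonal projection onto $u_k^\perp$. The numbers
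$$\epsilon_k=\frac{\tau_k}{1-\kappa}+M\xi_k+\frac{2\lambda m_k\xi_k}{\rho_k}$$
tend to zero. Fix a smooth function $\beta\ge0$ supported in $(1/2,2)$ with $\beta(1)=1$, and define
$$\phi_k(x_k+z)=\epsilon_k\xi_k\,\beta(\|z\|/\xi_k)+\min\{\lambda m_k\|\Pi_kz\|,\ \epsilon_k(\rho_k-\|z\|)_+\},$$
$$f=F+\sum_k\phi_k.$$

The functions $\phi_k$ are nonnegative, uniformly Lipschitz, and supported in the disjoint balls $B_k$. Their sum equals their supremum and is Lipschitz. Thus A1 holds, and A2 holds because $f\ge F$. Since $f(x_k)=F(x_k)$, (4.1) holds as well.

If $\kappa=0$, the minimum in the definition of $\phi_k$ vanishes. The $\phi_k$ are then smooth, with disjoint supports and $C^1$ norms tending to zero, so $f\in C^1$.

Let $p\in P_k$. Since $\epsilon_k(\rho_k-\xi_k)\ge\lambda m_k\xi_k$, the minimum at $z=\xi_kp$ equals its first argument. By (4.6) and (4.7), $m_k\chi(u_k^Tp)\le\tau_k/(1-\kappa)$. Therefore
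$$f(x_k+\xi_kp)-f(x_k)\ge\xi_k\big(\epsilon_k-m_k\chi(u_k^Tp)-M\xi_k\big)\ge0,$$
which is (4.4).

*Step 4: the aperture.* Let $\bar x$ be a limit point with $-\nabla F(\bar x)=\bar m\bar u$, where $\bar m>0$ and $\|\bar u\|=1$. Almost everywhere, $\nabla\phi_k$ lies within $O(\epsilon_k)$ of the disc $\{w\perp u_k:\|w\|\le\lambda m_k\}$. If points of the balls $B_k$ tend to $\bar x$, their indices tend to infinity and the centers tend to $\bar x$. Along these indices $m_k\to\bar m$ and $u_k\to\bar u$. Outside the balls, $\nabla f=\nabla F$ almost everywhere. The gradient formula for $\partial f$ now gives
$$\partial f(\bar x)\subseteq\{-\bar m\bar u+w:\ w\perp\bar u,\ \|w\|\le\lambda\bar m\}.$$
Thus $f^\circ(\bar x;p)\le-\bar m\chi(\bar u^Tp)$ for unit $p$. By (4.7), $\bar u$ is a $c$-axis for every $c\in(\kappa,1)$, so $\omega(\bar x)\le\kappa$. □

Since (4.4) implies (4.2), the two theorems and Lemma 3.1(i) give the following characterization.

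**Corollary 4.3.** *Fix the directions and the weights. Each conclusion below holds for all functions of the indicated class and all admissible sequences satisfying A2 if and only if the indicated condition holds.*

| Class of functions | Every limit point is stationary | Some limit point is stationary |
|---|---|---|
| continuously differentiable | $\kappa_->0$ | $\kappa_+>0$ |
| locally Lipschitz | $\kappa_-=1$ | $\kappa_+=1$ |

In the first row the conclusions are $\lim\|\nabla f(x_k)\|=0$ and $\liminf\|\nabla f(x_k)\|=0$. With zero weights, sufficiency in the upper left entry is the theorem of [14] for unit directions of its class (a).

## 5. A line search algorithm

The following method is Algorithm 2 of [14], with a common initial step, the standard expansion rule used in [4], and a parameter $\mu$ in the last step. The last step of [14] corresponds to $\mu=0$.

**ALGORITHM 1.**

**Data.** $x_0\in R^n$, $\tilde\alpha_0>0$, $\gamma>0$, $\mu\ge0$, $\delta,\theta\in(0,1)$, and unit directions $P_k=\{p_k^1,\dots,p_k^r\}$, $r\ge1$.

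**Step 0.** Set $k=0$ and $\tilde\alpha_0^i=\tilde\alpha_0$ for all $i$.

**Step 1.** Set $y_k^1=x_k$. For $i=1,\dots,r$, call $\alpha$ *acceptable* if $f(y_k^i+\alpha p_k^i)\le f(y_k^i)-\gamma\alpha^2$, and proceed as follows.

- If $\tilde\alpha_k^i$ is not acceptable, set $\xi_k^i=\tilde\alpha_k^i$, $\alpha_k^i=0$, and $\tilde\alpha_{k+1}^i=\theta\tilde\alpha_k^i$.
- Otherwise let $\xi_k^i$ be the first unacceptable number among $\tilde\alpha_k^i/\delta,\ \tilde\alpha_k^i/\delta^2,\dots$, and set $\alpha_k^i=\tilde\alpha_{k+1}^i=\delta\xi_k^i$.
- In either case set $y_k^{i+1}=y_k^i+\alpha_k^ip_k^i$.

**Step 2.** Choose any $x_{k+1}$ with
$$f(x_{k+1})\le f(y_k^{r+1})-\mu\|x_{k+1}-y_k^{r+1}\|^2.$$
Increase $k$ by one and return to Step 1.

We call a run *plain* if $x_{k+1}=y_k^{r+1}$ for all $k$. A plain run is allowed for every $\mu$.

**Proposition 5.1.** *Under A1 and A2, Algorithm 1 is well defined. Compute $\kappa_\pm$ with the weights $\gamma_k\equiv\mu$. Then the conclusions of Theorem 4.1 hold for every run, and the four equivalences of Corollary 4.3 hold with runs of Algorithm 1 in place of admissible sequences.*

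*Proof.* The expansions terminate because $f$ is bounded below. We have
$$f(x_k)-f(x_{k+1})\ge\gamma\sum_i(\alpha_k^i)^2+\mu\|x_{k+1}-y_k^{r+1}\|^2\ge\frac{\min\{\gamma,\mu\}}{r+1}\|x_{k+1}-x_k\|^2. \tag{5.1}$$
This is (4.1) with constant weights that define the same slow sequences as $\mu$.

Let $\Delta\ge f(x_0)-\min f$. Then $\sum_{k,i}(\alpha_k^i)^2\le\Delta/\gamma$. Step 1 gives
$$(\tilde\alpha_{k+1}^i)^2\le\theta^2(\tilde\alpha_k^i)^2+(\alpha_k^i)^2,\qquad (\xi_k^i)^2\le(\tilde\alpha_k^i)^2+(\alpha_k^i/\delta)^2.$$
Summing these inequalities yields
$$\sum_{k,i}(\xi_k^i)^2\le\Xi:=\frac{r\tilde\alpha_0^2+\Delta/\gamma}{1-\theta^2}+\frac{\Delta}{\gamma\delta^2}. \tag{5.2}$$
Thus $\xi_k^i\to0$ and $\|y_k^i-x_k\|\to0$. Since $\xi_k^i$ is unacceptable, (4.2) holds. Theorem 4.1 therefore applies.

For necessity, use Theorem 4.2 with $\gamma_k=\mu$ and $\xi_k=\theta^k\tilde\alpha_0$. By (4.4), every first trial in Step 1 fails, so $y_k^{r+1}=x_k$. By (4.1), Step 2 may choose $x_{k+1}$. The constructed sequence is thus a run. □

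For example, take one Halton or Sobol direction per iteration. If $\mu>0$, and in particular for plain runs, every limit point is Clarke stationary under A1 and A2 alone. The assumption of density along a convergent subsequence, made in [9], is not needed. If $\mu=0$, class (a) of section 3 shows that no prescribed sequence with $r$ directions per iteration guarantees even one Clarke stationary limit point.

We next consider functions with Lipschitz gradient. Let $r=1$, write $p_k$ for the direction of iteration $k$, and define
$$E_N=\min_{\|v_0\|=\dots=\|v_{N-1}\|=1}\ \Big\{\sum_{k=0}^{N-2}\|v_{k+1}-v_k\|^2+\sum_{k=0}^{N-1}(p_k^Tv_k)_+^2\Big\}. \tag{5.3}$$
For $L,\Delta>0$, let $G_N$ be the supremum of $\min_{k<N}\|\nabla f(x_k)\|$ over all $f$ with $L$-Lipschitz gradient, all $x_0$ satisfying A2 and $f(x_0)-\min f\le\Delta$, all $\tilde\alpha_0\in(0,1]$, and all runs.

**Proposition 5.2.** *Let $r=1$ and $\mu>0$, and fix any sequence of unit directions.*

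(i) *$G_N^2\le C/(1+E_N)$, where $C$ depends only on $L,\Delta,\gamma,\mu,\delta,\theta$.*

(ii) *There is an absolute constant $C_0$ such that, if $L\ge C_0\mu$, then $G_N^2\ge\mu\Delta/(1+E_N)$.*

(iii) *Every run on every function with Lipschitz gradient satisfying A2 has $\liminf\|\nabla f(x_k)\|=0$ if and only if $E_N\to\infty$.*

*Proof.* (i) Put $g_k=-\nabla f(x_k)$ and $m=\min_{k<N}\|g_k\|$, and assume $m>0$. Since $\xi_k^1$ is unacceptable, Taylor's inequality gives $p_k^Tg_k\le(\gamma+L/2)\xi_k^1$. The vectors $v_k=g_k/\|g_k\|$, $k<N$, satisfy $m\|v_{k+1}-v_k\|\le\|g_{k+1}-g_k\|$, because projection onto the ball of radius $m$ is nonexpansive. By (5.1) and (5.2),
$$m^2E_N\le\frac{2L^2\Delta}{\min\{\gamma,\mu\}}+(\gamma+L/2)^2\,\Xi. \tag{5.4}$$
Adding $m^2\le\|g_0\|^2\le2L\Delta$ proves (i).

(ii) Let $v_k$ attain (5.3), and put $w_k=v_k-2(p_k^Tv_k)_+p_k$. Then
$$\|w_k\|=1,\qquad p_k^Tw_k\le0,\qquad \sum_k\|w_{k+1}-w_k\|^2\le24E_N. \tag{5.5}$$
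Split $\{0,\dots,N-1\}$ into consecutive intervals $I_0,\dots,I_{J-1}$, each as long as possible subject to its internal sum of $\|w_{k+1}-w_k\|^2$ being at most 1. Every interval but the last, together with its outgoing link, contributes more than 1. Hence $J\le1+24E_N$.

We assign a quadratic well to each interval. For $0\le j<J$ set
$$\psi(t)=\tfrac12(t-8j)^2-3j\quad\text{when }|t-8j|\le3.$$
Continue the first and last parabolas on the two outer half-lines. On each gap $[8j+3,8j+5]$ set $\psi(t)=\psi_0(t-8j)-3j$, where $\psi_0\ge0$ is one fixed interpolant that makes $\psi$ of class $C^2$. The Hessian of
$$Q(z)=\psi(z^1)+\tfrac12\sum_{i\ge2}(z^i)^2$$
is bounded by an absolute constant, which we call $C_0/96$.

For $k\in I_j$ let
$$z_k=8je^1-s_kw_k,\qquad s_k=2-\sum_{l\in I_j,\ l<k}\|w_{l+1}-w_l\|^2\in[1,2].$$
Within an interval, $Q(z_k)-Q(z_{k+1})\ge s_k-s_{k+1}$ and $\|z_{k+1}-z_k\|^2\le5(s_k-s_{k+1})$. Between intervals, $Q$ decreases by at least $3/2$ and the distance is at most 12. In both cases
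$$\|z_{k+1}-z_k\|^2\le96\,\big(Q(z_k)-Q(z_{k+1})\big).$$
Moreover $Q(z_0)-\min Q\le3J$. By (5.5), $Q(z_k+\xi p_k)>Q(z_k)$ for $0<\xi\le1$.

Now take
$$\rho^2=\frac{\Delta}{288\mu J},\qquad f(x)=96\mu\rho^2Q(x/\rho),\qquad x_k=\rho z_k,\qquad \tilde\alpha_0=\min\{1,\rho\}.$$
The function has compact level sets and a $C_0\mu$-Lipschitz gradient, and $f(x_0)-\min f\le\Delta$. All first trials fail and Step 2 allows each move, so $x_0,\dots,x_{N-1}$ begin a run. Along it,
$$\|\nabla f(x_k)\|^2\ge(96\mu\rho)^2=\frac{32\mu\Delta}{J}\ge\frac{\mu\Delta}{1+E_N}.$$

(iii) Sufficiency follows from (5.4), which holds for any $\tilde\alpha_0$. If the nondecreasing sequence $E_N$ is bounded, a diagonal limit of minimizers gives an infinite unit sequence for which both sums in (5.3) are finite. The reflection used for (5.5) gives a slow unit sequence with $p_k^Tw_k\le0$. Apply to it the construction of case (ii) in Step 1 of the proof of Theorem 4.2. The function $f(x)=A\|x\|^2/2$ and the points $x_k=-(1+\ell_k)w_k$ satisfy (4.1) with weights $\mu$. Every positive step from $x_k$ along $p_k$ increases $f$. This is therefore a run, and $\|\nabla f(x_k)\|\ge A$ for all $k$. □

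The criterion in (iii) is strictly weaker than the one for $C^1$ functions. In the plane, use successively the triples of directions
$$\Big(\sqrt{1-s_j^2},\,s_j\Big),\qquad \Big(-\sqrt{1-s_j^2},\,s_j\Big),\qquad -e^2,\qquad\text{where } s_j=(j+4)^{-1/2}.$$
The $j$th triple has cosine measure $s_j$, so it contributes at least $s_j^2/3$ to (5.3), and $E_N\to\infty$. The constant sequence $e^2$ shows that $\kappa_+=0$.

The next result turns the optimality of the factor $n^2$ in an upper bound [7] into a lower bound on actual runs of Algorithm 1, valid for all prescribed directions.

**Corollary 5.3.** *Let $n\ge3$, $r=1$, $\mu>0$, and $L\ge C_0\mu$. For any sequence of directions, $G_N\le\epsilon$ requires*
$$N\ge\frac{n^2}{4\pi^2}\Big(\frac{\mu\Delta}{\epsilon^2}-1\Big).$$
*Cycling through $\pm e^1,\dots,\pm e^n$ achieves $G_N\le\epsilon$ with $N=O(n^2\epsilon^{-2})$ for $\epsilon\le1$.*

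*Proof.* Divide the indices into blocks of length $m=\lfloor(n-1)/2\rfloor\ge n/4$. Choose a unit vector $u_j$ orthogonal to the directions of blocks $j-1$ and $j$, with signs such that $u_j^Tu_{j+1}\ge0$. During block $j$, move along the shorter arc from $u_j$ to $u_{j+1}$ in $m$ equal steps. The resulting vectors satisfy $p_k^Tv_k=0$ and $\|v_{k+1}-v_k\|\le\pi/(2m)$. Thus $E_N\le4\pi^2N/n^2$, and Proposition 5.2(ii) gives the first claim.

For the second claim, consider one cycle, indexed by $0,\dots,2n-1$. For any $w$, $\sum_k(p_k^Tw)_+^2=\|w\|^2$ and $\sum_k(p_k^Tw)^2=2\|w\|^2$. Hence any unit vectors $v_k$ satisfy
$$1\le2\sum_k(p_k^Tv_k)_+^2+2\sum_k\big(p_k^T(v_k-v_0)\big)^2\le2\sum_k(p_k^Tv_k)_+^2+8n\sum_{l=0}^{2n-2}\|v_{l+1}-v_l\|^2.$$
Therefore $E_N\ge\lfloor N/(2n)\rfloor/(8n)$, and Proposition 5.2(i) applies. □

The preceding counterexamples move by means of Step 2. Our last result shows that the series condition of class (c) is sharp for plain runs too. It uses the quadratic underlying Powell's cycling example [17].

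**Proposition 5.4.** *Let $n=3$ and $r=1$. Let $t_j>0$, $j\ge0$, be summable, with $t_j/2\le t_{j+1}\le t_j$. Let $i(j)\in\{1,2,3\}$ be congruent to $j$ modulo 3. There are a $C^2$ function with compact level sets, a point $x_0$, and positive integers $N_j=O(1/t_j)$ with the following property. If the direction $(-1)^je^{i(j)}$ is used $N_j$ times in succession, for $j=3,4,\dots$, then the plain run satisfies $\inf_k\|\nabla f(x_k)\|>0$.*

*Proof.* Let
$$f(x)=-\frac{\gamma}{12}(x^1x^2+x^2x^3+x^3x^1)+(\|x\|^2-R^2)_+^3,\qquad T_j=1+\sum_{l\ge j}t_l.$$
The coordinates constructed below are bounded by $T_0+t_0$, and the trial steps by $\max\{\tilde\alpha_0,t_0/\delta\}$. We take $R$ so large that the last term of $f$ vanishes at all points involved.

We arrange that block $j$ leaves coordinate $i(j)$ equal to $(-1)^ja_j$, where
$$T_j\le a_j\le T_j+t_j/2. \tag{5.6}$$
Define $x_0$ by these formulas with $a_j=T_j$ for $j=0,1,2$.

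Suppose that (5.6) holds before block $j$. During that block, $f$ is affine along the search direction, with slope $-\gamma b_j$, where
$$b_j=\frac{a_{j-2}-a_{j-1}}{12}\in\Big[\frac{t_j}{24},\frac{t_j}{2}\Big].$$
A step is acceptable exactly when it is at most $b_j$. For $j>3$, the inherited trial step is at most $b_{j-1}\le24b_j$, so the block begins with a bounded number of failures. Every later iteration of the block takes a step in $(\delta b_j,b_j]$.

The quantity $(-1)^jx^{i(j)}$ starts at $-a_{j-3}$. End the block when it first reaches or exceeds $T_j$. Then (5.6) holds and $N_j=O(1/t_j)$. Throughout the run, $\|\nabla f(x_k)\|\ge\gamma\|x_k\|/12\ge\gamma/12$. □

Any six consecutive blocks contain all the directions $\pm e^i$. By Propositions 3.3 and 5.1, block lengths $O(j\log j)$ guarantee a stationary limit point of the plain run for every $C^1$ function satisfying A2. By Proposition 5.4, block lengths $O(j\log^2j)$ do not.

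## 6. Conclusions

For functions with a compact level set, the numbers $\kappa_-$ and $\kappa_+$ determine what prescribed directions can guarantee in the framework of [14], with or without sufficient decrease. The characterization covers both continuously differentiable and locally Lipschitz functions. For Algorithm 1 with one direction per iteration and $\mu>0$, the quantity $E_N$ gives the criterion for one stationary limit point under a Lipschitz gradient. It also gives the worst-case rate when $L\ge C_0\mu$.

All the sufficient conditions apply to plain runs. We have not characterized the directions that suffice when only plain runs are allowed; for these, Proposition 5.4 proves sharpness of the series condition only.

## 7. Appendix

Both proofs use the following consequence of the Cauchy–Schwarz inequality. If $k\le l$ and $d(k,l)<\infty$, then
$$\|v_l-v_k\|^2\le d(k,l)\sum_{m=k}^{l-1}\gamma_m\|v_{m+1}-v_m\|^2. \tag{7.1}$$

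*Proof of Proposition 3.2.* Denote the right side of (3.1) by $\kappa'$.

Let $\{v_k\}$ be $c$-evading, with $v_k\to w\ne0$ along an infinite set $K$. Fix $R$. The tails of the energy tend to zero, so (7.1) gives $\max_{l\in I_k(R)}\|v_l-w\|\to0$ along $K$. Hence
$$\max_{l\in I_k(R)}\sigma_l(w)\le c\|w\|+o(1)\quad\text{along }K.$$
Thus $\liminf_k\operatorname{cm}(I_k(R))\le c$ for every $R$, and $\kappa'\le\kappa_-$.

Conversely, choose indices $k_j$ such that the intervals $I_j=I_{k_j}(2^j)$ are disjoint and nonadjacent, and $\operatorname{cm}(I_j)\le\kappa'+1/j$. Choose unit vectors $u_j$ with $\max_{l\in I_j}\sigma_l(u_j)\le\kappa'+1/j$. Retain only a subsequence of the $j$ along which $u_j$ converges to some $u$. Define
$$t_l=1-2^{-j}d(l,k_j)\quad\text{for }l\text{ in a retained interval }I_j,$$
and $t_l=0$ elsewhere.

On each link that meets $I_j$ we have $\gamma_l|t_{l+1}-t_l|\le2^{-j}$. The total variation of $t$ on these links is at most 2, so they contribute at most $2^{1-j}$ to the energy. Hence $\{t_k\}$ is slow, and $t_{k_j}=1$ for the retained $j$.

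Finally, $\sigma_k(u)\le\kappa'+o(1)$ along the indices with $t_k>0$. Thus $\{t_ku\}$ is $c$-evading for every $c\in(\kappa',1]$. This gives $\kappa_-\le\kappa'$, an inequality that is trivial when $\kappa'=1$. The same $u$ and $t_k$ prove the last assertion. □

*Proof of Proposition 3.3.* (i) Suppose that a unit sequence is $c$-evading with $c<\liminf_j\operatorname{cm}(I_j)$. There is $\eta>0$ such that $\operatorname{cm}(I_j)\ge c+\eta$ for large $j$. With $k=\min I_j$, some $l\in I_j$ then satisfies $\sigma_l(v_k)\ge c+\eta$. For large $j$ we also have $\sigma_l(v_l)\le c$, so $\|v_l-v_k\|\ge\eta$.

By (7.1), the energy within $I_j$ is at least $\eta^2/(1+d_j)$; this is trivially true if $d_j=\infty$. Summing over $j$ contradicts slowness.

(ii) For each $j$, choose a $c_j$-evading unit sequence $\{v_k^j\}_k$, with $c_j\to\kappa_+$. By a diagonal argument there is an infinite set $K$ along which $v_k^j$ converges, for every $j$, to a unit vector $w^j$. Passing to a subsequence in $j$, we may assume $\|w^{j+1}-w^j\|<2^{-j}$.

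Choose $k_1<k_2<\cdots$ in $K$ so large that
$$\|v_{k_j}^{j+1}-v_{k_j}^j\|\le2^{-j},\qquad \sum_{k\ge k_j}\gamma_k\|v_{k+1}^{j+1}-v_k^{j+1}\|^2\le2^{-j},$$
and $\sigma_k(v_k^{j+1})\le c_{j+1}$ for all $k\ge k_j$. Set $v_k=v_k^1$ for $k\le k_1$, and $v_k=v_k^{j+1}$ for $k_j<k\le k_{j+1}$.

The links with $k_j\le k<k_{j+1}$ contribute at most $2^{1-j}+2\bar\gamma4^{-j}$ to the energy. Hence $\{v_k\}$ is slow, and $\limsup_k\sigma_k(v_k)\le\kappa_+$. □
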